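# Selective Sampling for Online Best-arm Identification from an Unknown Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner watches an IID stream of vectors in $\mathbb R^d$, chooses which of them to label, and must identify the best element of a finite set $\mathcal Z$ under a linear model. Camilleri, Xiong, Fazel, Jain and Jamieson (2021) bounded the trade-off between stopping time and labels from both sides. Given a time parameter $\tau$, their algorithm loses a factor $\log(1/\Delta)$ in both quantities, where $\Delta$ is the smallest gap. When the stream distribution is unknown, their bound on the required historical data carries a factor $|\mathcal Z|^6\tau^{12}$. We reduce the historical data to $\widetilde O(d\tau)$ and show that our bound on the unlabeled data is optimal in the worst case up to logarithms. Our algorithm is tuned by a query rate and loses neither $\log(1/\Delta)$ factor, whereas we prove that an algorithm tuned by $\tau$ alone must lose one. Finally, we attain the entire lower-bound curve, with its exact constant, as the error probability tends to zero.

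## 1 Introduction

This paper concerns *selective sampling for online best-arm identification*. Vectors $x_1,x_2,\dots\in\mathbb R^d$ arrive IID from a distribution $\nu$. On seeing $x_t$, the learner either pays for a noisy observation of $\langle x_t,\theta_*\rangle$ or lets the point go. It must eventually stop and name $z_*=\arg\max_{z\in\mathcal Z}\langle z,\theta_*\rangle$, with error probability at most $\delta$. Its two costs are the stopping time $\mathcal U$ and the number of labels $\mathcal L$.

For example, a laboratory may receive one specimen a day and have funds to assay one in twenty. To decide whether today's specimen deserves an assay, it needs some idea of what will arrive later. How many specimens must it inspect before it can choose as well as a laboratory that knows $\nu$? And how close can either laboratory come to the information-theoretic limit?

Camilleri et al. [1] introduced this problem. Their upper and lower bounds differ by several multiplicative factors, and they suspected that their bound on the data needed to learn $\nu$ was loose. Our contributions are the following.

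- **The price of an unknown stream.** We determine, up to logarithms, the worst-case amount of unlabeled data needed when $\nu$ is unknown. It is linear in $d$, although the selection rules have of order $d^2$ parameters. It does not depend on $|\mathcal Z|$ or on any condition number.
- **A sharper upper bound along the whole trade-off.** We remove the factor $\log(1/\Delta)$ from both $\mathcal U$ and $\mathcal L$ in [1, Theorem 2], at every confidence level.
- **Rates versus deadlines.** Our algorithm takes the fraction of points to be labeled as its input. If only a time parameter is supplied, as in [1], a factor $\log(1/\Delta)$ in $\mathcal U$ is unavoidable.
- **The exact trade-off.** As $\delta\to0$, the lower bound of [1] is attained with its exact constant, without knowledge of $\nu$ and without historical data.

### 1.1 Related Work

**Selective Sampling in the Streaming Setting.** Most of this literature weighs labels against prediction regret [2, 3]. The closest work to ours is [1], which supplies the model, the lower bound, and the observation that optimal selection rules are ellipsoidal thresholds. To our knowledge its guarantees are the best published for this problem.

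**Best-Arm Identification and Online Experimental Design.** When the learner can pick any measurement from a known pool, elimination methods are optimal up to logarithms [4, 5], and the optimal constant is attainable as $\delta\to0$ [6, 7]. For unstructured Gaussian arms, the gap-entropy conjecture was recently settled [8, 9]. These settings have no stream to learn and no trade-off between $\mathcal U$ and $\mathcal L$. Pronzato and Wang [10] thin a stream of unknown law and prove convergence to an optimal design.

Several of our tools are borrowed. Finding a candidate and then verifying it follows Karnin [11]. Playing an online learner against a design follows [6], and capping exponential weights by placing them on subsets follows [12]. A weighted sum of log-variances is a compound design criterion [13], and its optimality condition is proportional fairness [14]. Our estimators trade bias against variance as in [15].

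**Learning with an Unknown Distribution.** Random projections were used to prove generalization bounds by Arriaga and Vempala [16]. We apply that idea to ellipsoidal selection rules. Ma et al. [17] showed that an unknown behavior policy costs a factor nearly linear in the support size in off-policy evaluation. Our lower bound for unknown $\nu$ adapts the moment-matching method of [17, 18].

## 2 Selective Sampling for Best Arm Identification

The learner knows a compact set $\mathcal X\subset\mathbb R^d$ and a finite set $\mathcal Z\subset\mathbb R^d$ with $|\mathcal Z|\ge2$. At each time $t=1,2,\dots$:

1. A point $x_t\sim\nu$ arrives, where $\nu$ is a distribution on $\mathcal X$ with $\mathbb E_\nu[XX^\top]\succ0$.
2. The learner picks $Q_t\in\{0,1\}$. If $Q_t=1$, it sees $y_t=\langle x_t,\theta_*\rangle+\xi_t$.
3. The learner may stop and output $\widehat z\in\mathcal Z$.

The pairs $(x_t,\xi_t)$ are IID, and $\mathbb E[e^{s\xi_t}\mid x_t]\le e^{s^2\sigma^2/2}$ for all $s$. Put
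$$\|u\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle x,u\rangle|,\qquad \Theta=\{\theta:\|\theta\|_{\mathcal X}\le B\},\qquad V=\sigma^2+B^2 .$$
Like the algorithm of [1], ours is given $\sigma>0$ and a bound $B$ with $\theta_*\in\Theta$. Theorem 3 dispenses with $B$.

The learner may also request *historical data*, meaning independent unlabeled draws from $\nu$. Their number is $\mathcal T$. They can come from an offline log, or from the stream at the cost of adding $\mathcal T$ to the stopping time. If $\nu$ is known, they can be simulated for free.

**Definition 1.** An algorithm is *$\delta$-PAC for $\nu$* if, for every $\theta_*\in\Theta$ with a unique best arm, it stops almost surely and outputs $z_*$ with probability at least $1-\delta$. It is *$\delta$-PAC on $\mathbb R^d$* if this holds with $\mathbb R^d$ in place of $\Theta$.

We write $\Delta_z=\langle z_*-z,\theta_*\rangle$ and $\Delta=\min_{z\ne z_*}\Delta_z$. The letter $C$ denotes a universal constant, and $C_\varepsilon$ a quantity bounded by a fixed polynomial in $1/\varepsilon$.

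### 2.1 Optimal design

For a distribution $\lambda$ on $\mathcal X$, the complexity measures of [1] are
$$\rho(\lambda)=\max_{z\ne z_*}\frac{\|z_*-z\|^2_{\mathbb E_\lambda[XX^\top]^{-1}}}{\Delta_z^2},\qquad
\mathcal L^*(\tau,\beta)=\inf\big\{\rho(\lambda)\beta:\ \|\lambda/\nu\|_\infty\,\rho(\lambda)\beta\le\tau\big\}.$$
For singular $\Sigma$, we read $\|w\|_{\Sigma^{-1}}$ as $\sup\{\langle w,u\rangle:u^\top\Sigma u\le1\}$. Testing with a multiple of $\theta_*$ shows that $\rho(\lambda)\ge1/B^2$.

We index the same trade-off by a *query rate* $q\in(0,1]$. Define
$$\rho_q=\inf\{\rho(\lambda):\|\lambda/\nu\|_\infty\le1/q\}.$$
For a selection rule $P:\mathcal X\to[0,1]$, let $\Sigma_P=\mathbb E_\nu[P(X)XX^\top]$. The substitution $P=q\,d\lambda/d\nu$ and the monotonicity of $\Sigma_P$ in $P$ give
$$\frac{\rho_q}{q}=\inf_{\mathbb E_\nu P\le q}\ \max_{z\ne z_*}\frac{\|z_*-z\|^2_{\Sigma_P^{-1}}}{\Delta_z^2}.\tag{1}$$
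Thus $\rho_q$ is nondecreasing in $q$, $\rho_q/q$ is nonincreasing, and $\rho_1=\rho(\nu)$.

Three results of [1] are our points of comparison.

- *Lower bound* (their Theorem 1, in the form proved in their Appendix A.2, rescaled to variance $\sigma^2$). Under Gaussian noise, an algorithm that is $\delta$-PAC on $\mathbb R^d$ and has $\mathbb E\mathcal U<\infty$ satisfies, with $q=\mathbb E\mathcal L/\mathbb E\mathcal U$,
$$\mathbb E\mathcal L=q\,\mathbb E\mathcal U\ge2\sigma^2\rho_q\log\tfrac1{2.4\delta}.\tag{2}$$
- *Upper bound* (their Theorem 2). Let $\nu$ be known, let $\beta_\delta=1024V\log\big(2\lceil\log_2\frac4\Delta\rceil^2|\mathcal Z|^2/\delta\big)$, and let $\tau\ge\rho(\nu)\beta_\delta$. With probability $1-\delta$,
$$\mathcal U\le\log_2(\tfrac4\Delta)\,\tau,\qquad \mathcal L\le3\log_2(\tfrac4\Delta)\,\mathcal L^*(\tau,\beta_\delta).\tag{3}$$
- *Unknown $\nu$* (their Theorem 7). With the barrier weight suggested there, the bound on $\mathcal T$ is $|\mathcal Z|^6\tau^{12}$ times further instance-dependent factors.

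### 2.2 Main results

We begin with three obstructions that are not visible in (2).

**Theorem 1 (Lower bounds).** *Let the noise be $\mathcal N(0,\sigma^2)$.*

**I.** *Let $d\ge150$, $r=\lceil\log_2(100d)\rceil$, $q\in(0,1]$ and $R\ge B^{-2}\max\{16,128qr^2\}$. There are $\mathcal X,\mathcal Z\subset\mathbb R^d$ with $|\mathcal Z|=2$ such that every algorithm that is $\frac14$-PAC for all $\nu$ has an instance with $\rho_q\le R$ and*
$$\mathbb E[\mathcal U+\mathcal T]\ge\frac{RB^2}{q}\cdot\frac{d}{1400\,r}.$$

**II.** *Let $d=\sigma=B=1$, $\mathcal Z=\{0,1\}$, $J\in\mathbb N$, $K,\beta\ge1$ and $\delta\le1/12$. There are $\nu$ and $\tau$, with $\mathcal L^*(\tau,\beta)<\infty$ for all $\theta_*\in\{\pm2^{-1},\dots,\pm2^{-J}\}$, for which the following holds. Suppose that a single algorithm, which may know $\nu$, has probability at least $1-\delta$ under each of these $\theta_*$ of outputting $z_*$ with $\mathcal L\le K\mathcal L^*(\tau,\beta)$ and $\mathcal U\le H\tau$. Then*
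$$H\ge\frac{J\log(1/(4\delta))}{3\beta}.$$

**III.** *For every $d$ there is an instance with known $\nu$ and $\rho_q=1/B^2$ for all $q$, on which every $\delta$-PAC algorithm with $\delta\le\frac14$ has $\mathbb E\mathcal L\ge\frac1{23}\min\{d,\log\frac1\delta\}-1$.*

Our main result is the following guarantee.

**Theorem 2 (Upper bound).** *Fix $q\in(0,1]$, $\delta,\alpha\in(0,\frac12]$ and $\varepsilon\in(0,10^{-3}]$. Let*
$$\beta=(2+C\varepsilon)\sigma^2\log\frac1\delta+C_\varepsilon B^2\min\Big\{d,\log\frac1\delta\Big\}+C_\varepsilon V\log\frac{|\mathcal Z|\log(e\rho_qB^2)}{\alpha}.$$
*Algorithm 1 does not know $\nu$ and is $\delta$-PAC for every $\nu$. The following bounds hold in expectation, and they also hold jointly with probability at least $1-\alpha$:*

- $\mathcal U\le\rho_q\beta/q$,
- $\mathcal L\le\rho_q\beta$,
- $\displaystyle\mathcal T\le C_\varepsilon\frac{\rho_qB^2}{q}\Big(d\,\log\frac2q\,\log\frac{2d\rho_qB^2}{q}+\log\frac1\alpha\Big).$

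To compare with (3), set $\alpha=\delta$ and $\varepsilon=10^{-3}$. We may then take $\beta=CV\log\big(|\mathcal Z|\log(e\rho(\nu)B^2)/\delta\big)$. For any $\lambda$ that is feasible in $\mathcal L^*(\tau,\beta)$, the rate $q=1/\|\lambda/\nu\|_\infty$ gives
$$\mathcal U\le\tau,\qquad\mathcal L\le\rho(\lambda)\beta,\qquad\mathcal T=\widetilde O(d\tau)$$
with probability $1-\delta$. Both factors $\log_2(4/\Delta)$ are gone. The iterated logarithm now involves the scale-free quantity $\rho(\nu)B^2$ in place of $1/\Delta$.

By Theorem 1(I), the order $\rho_qB^2d/q$ of the extra unlabeled data is optimal in the worst case, up to logarithms. By Theorem 1(III), the middle term of $\beta$ cannot be dropped.

The rate that corresponds to a given $\tau$ depends on the instance, and Theorem 1(II) shows that this change of input is necessary. When $\beta\asymp\log(1/\delta)$, an algorithm that knows only $\tau$ and stays within any fixed factor of $\mathcal L^*$ needs time of order $\tau\log(1/\Delta)$ in the worst case over gaps at least $\Delta$.

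A rate is nevertheless easy to choose. Given budgets $L_0\le U_0$, take $q=L_0/U_0$. If any rate $q'$ has $\rho_{q'}\beta\le L_0$ and $\rho_{q'}\beta/q'\le U_0$, then so does $q$, by the monotonicity noted after (1).

**Theorem 3 (Exact trade-off).** *For every $q\in(0,1]$ there are algorithms, $\delta$-PAC on $\mathbb R^d$ for every $\nu$, that use neither $\nu$, nor $B$, nor historical data, and that satisfy on every instance*
$$\limsup_{\delta\to0}\frac{\mathbb E\mathcal U}{\log(1/\delta)}\le\frac{2\sigma^2\rho_q}{q},\qquad
\limsup_{\delta\to0}\frac{\mathbb E\mathcal L}{\log(1/\delta)}\le2\sigma^2\rho_q .$$

This matches (2) in both coordinates at every rate.

### 2.3 Selective Sampling Algorithm

The algorithm runs in epochs. Epoch $j$ uses the guess $T=T_j=(1+\varepsilon)^j/(qB^2)$ for $\rho_q/q$.

The subroutine OptimizeDesign takes a finitely supported distribution $\omega$ on nonzero directions. It returns a design $p$ from a convex set $\mathcal P$, together with a selection rule $P$. Each design has a norm $N_p(w)$, which measures how precisely it estimates $\langle w,\theta_*\rangle$, and estimation vectors $u_p(w)=-u_p(-w)$. To *play $\omega$* at time $t$ means to call the subroutine, draw $Q_t\sim\mathrm{Bernoulli}(P(x_t))$, and form the scores
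$$S_t(w)=Q_t\langle x_t,u_p(w)\rangle\,y_t .$$
The mean of $TS_t(w)$ is approximately $\langle w,\theta_*\rangle/N_p(w)$.

The parameters are
$$\eta=\frac{\varepsilon}{10V},\quad\alpha_0=\frac{\alpha\varepsilon^2}{20},\quad\delta_j=\frac{\delta}{6j^2},\quad D_j=2\min\{d,\log\tfrac1\delta\}+\log(6j^2),\quad\zeta_j=q\alpha_0e^{-D_j}.$$
Let $m=m_j=\lceil20\varepsilon^{-4}VT\log(|\mathcal Z|^2/\alpha_0)\rceil$. Let $M=M_j$ be the least multiple of $m$ with
$$M\ge m+T\big[(2+50\varepsilon)\sigma^2\log(1/\delta_j)+20\varepsilon^{-2}B^2D_j\big].$$

**Algorithm 1 (Selective sampling at rate $q$).** For $j=1,2,\dots$, perform the steps below. Time indices restart in each step.

1. **Calibrate.** Draw $n_j$ fresh historical points for OptimizeDesign, where $n_j$ is the least $n$ allowed by Theorem 4 with $\zeta=\zeta_j$.

2. **Search** ($m$ rounds). Start with $F(z)=0$ for all $z$. In each round:
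   - Give each two-element set $\{z,z'\}\subseteq\mathcal Z$ probability proportional to $e^{-\eta(F(z)+F(z'))/2}$. Let $\pi$ be the law of a uniformly chosen member of this random set.
   - Play the law of $z-z'$ for independent $z,z'\sim\pi$, conditioned on $z\ne z'$.
   - Add to each $F(z)$ the penalty
   $$f_t(z)=\frac{h(z)}{T}-\sum_{z'\ne z}\pi(z')S_t(z-z'),\qquad h(z)=\min_{p'\in\mathcal P}\sum_{z'\ne z}\pi(z')\frac{N_{p'}(z-z')}{N_p(z-z')}.$$

   At the end, let $\widehat z$ minimize $F$.

3. **Rehearse** ($m$ rounds). In round $t$, play the distribution that gives $\widehat z-z$, for $z\ne\widehat z$, probability proportional to $\exp(-\eta\sum_{s<t}S_s(\widehat z-z))$. Record the rule $P_t$ and the vectors $u_{t,z}=u_p(\widehat z-z)$. If in the end $\min_{z\ne\widehat z}\sum_tS_t(\widehat z-z)<(1-4\varepsilon)m/T$, go to the next epoch.

4. **Test** ($M$ rounds). Cycle through the recorded rules and vectors on new stream points, and put $a_{t,z}=Q_t\langle x_t,u_{t,z}\rangle$. Stop and output $\widehat z$ if every $z\ne\widehat z$ satisfies:
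   - (T1) $\sum_ta_{t,z}y_t\ge(1-6\varepsilon)M/T$.
   - (T2) $\sum_ta_{t,z}^2\le(1+3\varepsilon)M/T$.
   - (T3) $\sum_ta_{t,z}\langle x_t,\theta\rangle\le4\varepsilon M/T$ for all $\theta\in\Theta$ with $\langle\widehat z-z,\theta\rangle\le0$. This condition is imposed only when $d\le\log(1/\delta)$.

The number $h(z)$ is a margin by which $z$ would have to beat the other arms if it were best and $T$ were large enough. The search penalizes arms that miss their margin, so it never has to descend through the scales of the gaps. The rehearsal learns a good sequence of rules, which ensures that the long test is seldom wasted.

### 2.4 Implementation of OptimizeDesign

Let $\widetilde x_1,\dots,\widetilde x_n$ be the historical points of the epoch. For $p\in[0,1]^n$ define
$$\widehat\Sigma_p=\frac1n\sum_ip_i\widetilde x_i\widetilde x_i^\top,\qquad\|u\|_p^2=Tu^\top\widehat\Sigma_pu+\frac{\varepsilon^2}{B^2}\|u\|_{\mathcal X}^2,\qquad N_p(w)=\max_{\|u\|_p\le1}\langle w,u\rangle .$$
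Let $u_p(w)$ be a maximizer, chosen to be odd in $w$.

Put $k=\lceil8\varepsilon^{-2}\log(1/(\varepsilon q))\rceil$, and let $k\chi$ be chi-squared with $k$ degrees of freedom. Let $\phi(s)$ be the integral over $[0,s]$ of the quantile function of $1/\chi$. It is convex and close to $s$. The subroutine solves
$$\max_{p\in\mathcal P}\ \mathbb E_{w\sim\omega}\log\frac1{N_p(w)^2}+\frac\varepsilon n\sum_ip_i,\qquad
\mathcal P=\Big\{p\in[0,1]^n:\frac1n\sum_i\phi(p_i)\le(1+\varepsilon)^2q\Big\}.\tag{4}$$
The function $N_p(w)^{-2}=\min_{\langle w,u\rangle=1}\|u\|_p^2$ is positive and concave in $p$. Hence both (4) and the definition of $h(z)$ are finite-dimensional convex programs. Section 4 explains how $p$ is extended to a rule on all of $\mathcal X$.

## 3 Selective Sampling for Binary Classification

The reduction of [1, Section 3] applies to our results. Identify a finite example space with the standard basis, and let $\nu$ have full support. Take labels in $\{-1,1\}$ and $\theta_*(x)=\mathbb E[y\mid x]$. For a known target distribution $\mu$, represent a classifier $g\in\mathcal H$ by the vector $(\mu(x)\mathbf 1\{g(x)=1\})_x$. The best arm is then the risk minimizer, and $B=\sigma=1$.

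If the minimizer is unique, Theorem 2 identifies it with $C\rho_q\log(|\mathcal H|\log(e\rho_q)/\delta)$ labels and $1/q$ times as many stream points. We do not treat the relaxed goal of returning a nearly optimal classifier.

## 4 Solving the Optimization Problem

The cost $\phi$ is chosen so that the solutions of (4) are *soft ellipsoid rules*
$$P_{A,c}(x)=\mathbb P\big(\chi\cdot(x^\top Ax+\varepsilon)>c\big),\qquad A\succeq0,\ c\ge0 .$$
Every such rule is an average of hard thresholds of quadratic forms of rank at most $k$. The whole family therefore generalizes like a class with $O(kd)$ parameters, and one historical sample serves all the calls made in an epoch.

**Theorem 4.** *Let $TB^2\ge1/q$ and $\zeta\in(0,1)$.*

*(a) Every solution $p$ of (4) has $p_i=P(\widetilde x_i)$ for some rule $P=P_{A,c}$, which the subroutine returns. Moreover, $\mathbb E_{w\sim\omega}[N_p(w)^2/N_{p'}(w)^2]\le1+\varepsilon$ for all $p'\in\mathcal P$.*

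*Suppose that $n\ge16$ and $n\ge C_0\varepsilon^{-4}TB^2(kd\log n+\log(1/\zeta))$, for a universal constant $C_0$. On an event $\mathcal E$ of probability at least $1-\zeta$, the following hold for all $\omega$ and all $w\ne0$, with $u=u_p(w)$.*

*(b) $\mathbb E_\nu P\le(1+6\varepsilon)q$.*

*(c) $\|u\|_{\mathcal X}\le B/\varepsilon$ and $Tu^\top\Sigma_Pu\le1+\varepsilon$.*

*(d) $|Tu^\top\Sigma_P\theta-\langle w,\theta\rangle/N_p(w)|\le2\varepsilon$ for all $\theta\in\Theta$.*

*(e) If $T\ge(1+\varepsilon)^2\rho_q/q$, then some $p^*\in\mathcal P$ has $N_{p^*}(z_*-z)\le\Delta_z$ for all $z$.*

The proof is in Appendix C.

## 5 Conclusion

The lower-bound curve of [1] is the exact asymptotic trade-off, and it can be approached at finite $\delta$ without a factor $\log(1/\Delta)$. Not knowing the stream costs $\widetilde\Theta(\rho_qB^2d/q)$ unlabeled points in the worst case.

Some limitations remain. The two bounds on this cost differ by logarithms, and the constants $C_\varepsilon$ are large. The term $\log|\mathcal Z|$ is still present. We also use sub-Gaussian noise and compactness of $\mathcal X$, whereas the proof of (3) needs only bounded means and variances.

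## A Selective Sampling Lower Bounds

### A.1 Proof of Theorem 1, part I

**A signed measure.** Let $I=[1/(4r^2),1]$. For a polynomial $f$ of degree at most $r$, the Markov brothers' inequality gives $\sup_{[0,1]}|f'|\le2r^2\sup_{[0,1]}|f|$. Hence $\sup_{[0,1]}|f|\le\sup_I|f|+\frac12\sup_{[0,1]}|f|$, and so $|f(0)|\le2\sup_I|f|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $I$ with total variation $\|\mu\|\le2$ and $\int f\,d\mu=f(0)$ for all such $f$. Draw $\Lambda_1,\dots,\Lambda_d$ IID from $|\mu|/\|\mu\|$, and let $\varsigma_i=(d\mu/d|\mu|)(\Lambda_i)\in\{\pm1\}$. Then $\mathbb E\varsigma_i=1/\|\mu\|\ge\frac12$.

**Two priors.** Let $\mathcal X=\{0,e_1,\dots,e_d\}$, $z=\frac1d\sum_ie_i$ and $\mathcal Z=\{0,z\}$. Put $\kappa=16q/(RB^2)\le q$ and $s=4r^2\kappa\le\frac12$. Let $\nu(e_i)=s\Lambda_i/d$, with the remaining mass at $0$. Under the prior $\Pi_\pm$, set $\theta_*=\pm B\varsigma$.

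By Hoeffding's inequality, $\frac1d\sum_i\varsigma_i\ge\frac14$ except with probability $e^{-d/32}\le0.01$. On this event $\Delta\ge B/4$, and the best arm is $z$ under $\Pi_+$ and $0$ under $\Pi_-$.

The rule $P(e_i)=1/(4r^2\Lambda_i)$, $P(0)=0$ has $\mathbb E_\nu P=\kappa$ and $\Sigma_P=(\kappa/d)I_d$. Thus $\|z\|^2_{\Sigma_P^{-1}}=1/\kappa$, and on the same event (1) gives $\rho_q\le16q/(\kappa B^2)=R$.

**Indistinguishability.** Generate each draw from $\nu$ as follows. With probability $s$, pick a uniform index $i$, and then show $e_i$ with probability $\Lambda_i$. In all other cases show $0$. We give the learner every picked index, and the exact value $\theta_{*,i}$ whenever $e_i$ is shown. We do this for both stream and historical draws.

Condition on the picked indices, which are independent of the instance. The observations for different indices are then independent. Consider an index picked $b\le r$ times. The outcome in which it is never shown has the same probability under both priors. An outcome in which it is shown at $a\ge1$ specified times, with a specified sign, has probabilities that differ by
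$$\pm\frac1{\|\mu\|}\int\Lambda^a(1-\Lambda)^{b-a}\,d\mu(\Lambda)=0 .$$

Let $n_0=dr/(2es)$. Among the first $\lfloor n_0\rfloor$ draws, some index is picked at least $r$ times with probability at most $d\,(en_0s/(dr))^r=d2^{-r}\le0.01$. The two laws of these draws are therefore within $0.01$ in total variation.

**Conclusion.** Suppose that $\mathbb E[\mathcal U+\mathcal T]\le n_0/4$ on every instance with $\rho_q\le R$. Consider the event that the algorithm outputs $z$ within $n_0$ draws. Its probability is at least $0.99(1-\frac14-\frac14)=0.495$ under $\Pi_+$, and at most $\frac14+0.01$ under $\Pi_-$. This is a contradiction. Finally, $n_0/4=RB^2d/(512e\,qr)$ and $512e<1400$. ∎

### A.2 Proof of Theorem 1, part II

Let $g_j=(16K\beta)^{-j/2}$ and $L_j=\beta4^j/g_j^2$. Put $\tau=\sum_{j=1}^JL_j$ and $\nu(g_j)=L_j/\tau$ for $1\le j\le J$. When $\theta_*=\pm2^{-j}$, the point mass $\lambda$ at $g_j$ has $\rho(\lambda)\beta=L_j$ and $\|\lambda/\nu\|_\infty\rho(\lambda)\beta=\tau$. Hence $\mathcal L^*(\tau,\beta)\le L_j$.

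Let $s_0=0$. Let $s_j$ be the minimum of $\mathcal U$, $\lfloor H\tau\rfloor$, and the first time the number of labels exceeds $KL_j$. These stopping times are nondecreasing in $j$. Write $\mathbb E_0$ for expectation under $\theta=0$, and put $I_j=\mathbb E_0\sum_{t\le s_j}Q_tx_t^2$ and $\ell=\log(1/(4\delta))>1$.

The events "output $1$ by time $s_j$" and "output $0$ by time $s_j$" are disjoint, so one of them has probability at most $\frac12$ under $\theta=0$. That event has probability at least $1-\delta$ under one of $\pm2^{-j}$. By the change-of-measure inequality [19, Lemma 19], the expected log-likelihood ratio at $s_j$ is at least the binary relative entropy between these two probabilities. Thus
$$\tfrac12\,4^{-j}I_j\ge\tfrac12\log\tfrac1\delta-\log2=\ell/2 .$$

We now bound the increments of $I_j$. The points $g_1,\dots,g_j$ contribute at most $\sum_{i\le j}\nu(g_i)g_i^2\le\frac43\beta4^j/\tau$ per round in expectation. The other points contribute at most $(KL_j+1)g_{j+1}^2\le4^j/8$ in total up to time $s_j$. By Wald's identity,
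$$4^{-j}(I_j-I_{j-1})\le\frac{4\beta}{3\tau}\,\mathbb E_0[s_j-s_{j-1}]+\frac18 .$$
Sum over $j\le J$. The left side is at least $\frac34\sum_j4^{-j}I_j\ge\frac34J\ell$. The right side is at most $\frac43\beta H+J/8$. Since $\ell>1$, we get $H\ge J\ell/(3\beta)$. ∎

### A.3 Proof of Theorem 1, part III

Let $\nu$ be uniform on $e_1,\dots,e_d$, let $\mathcal Z=\{0,z\}$ as in part I, and let $\theta_*=(B,\dots,B)$. Then $\rho(\nu)=1/B^2$, so $\rho_q=1/B^2$ for all $q$. Put $b=2\mathbb E\mathcal L$. With probability at least $\frac14$, the algorithm outputs $z$ after at most $b$ labels.

Now negate each coordinate of $\theta_*$ independently with probability $\frac34$, keeping all other randomness fixed. A run with at most $b$ labels is unchanged with probability at least $4^{-b}$. The unique best arm becomes $0$ except with probability $e^{-d/8}$. Hence $4^{-b-1}\le\delta+e^{-d/8}$, and taking logarithms gives the claim. ∎

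## B Selective Sampling Algorithm with Historical Data

### B.1 Proof of Theorem 2

The epochs use disjoint data, so we may regard all of them as being run independently.

**Lemma 1.** *In epoch $j$:*

*(a) a wrong arm is output with probability at most $3\delta_j$;*

*(b) the event $\mathcal R_j$ that the test is run and rejects has probability at most $5\alpha_0$;*

*(c) if $T_j\ge(1+\varepsilon)^2\rho_q/q$, the test is run with probability at least $1-3\alpha_0$.*

We prove the lemma in Section B.2.

**Correctness.** The total error probability is at most $\sum_j3\delta_j<\delta$. Let $j_*$ be the first epoch to which (c) applies, and let $\widehat j$ be the first epoch that accepts. Since $\rho_qB^2\ge1$,
$$T_{j_*}\le(1+\varepsilon)^3\rho_q/q,\qquad j_*\le3+2\varepsilon^{-1}\log(\rho_qB^2).\tag{5}$$
By (b) and (c), $\mathbb P(\widehat j\ge j_*+i)\le(8\alpha_0)^i\le\varepsilon^{2i}$. In particular, the algorithm stops almost surely.

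**Expected costs.** Define
$$K_j=T_j\Big[(2+50\varepsilon)\sigma^2\log\frac1{\delta_j}+20\varepsilon^{-2}B^2D_j+42\varepsilon^{-6}V\log\frac{|\mathcal Z|^2}{\alpha_0}\Big],\qquad K_*=K_{j_*}.$$
Then $M_j\le K_j$, $2m_j\le\varepsilon^2K_j$, and $1+\varepsilon\le K_{j+1}/K_j\le2$. Summing geometric series gives
$$\sum_j\mathbb P(\widehat j\ge j)K_j\le2K_*/\varepsilon,\qquad\mathbb EK_{\widehat j}\le(1+\varepsilon)K_*.\tag{6}$$
On every run,
$$\mathcal U\le K_{\widehat j}+\sum_{j\le\widehat j}(\varepsilon^2+\mathbf 1_{\mathcal R_j})K_j.\tag{7}$$
The event $\{\widehat j\ge j\}$ is independent of epoch $j$, and $\mathbb P(\mathcal R_j)\le\varepsilon^2$. Hence $\mathbb E\mathcal U\le(1+5\varepsilon)K_*$.

Let $\mathcal E_j$ be the event of Theorem 4 in epoch $j$. On $\mathcal E_j$, each round of that epoch is labeled with conditional probability at most $(1+6\varepsilon)q$. The event $\mathcal E_j$ fails with probability at most $\zeta_j\le\varepsilon^2q$, and the epoch has at most $2K_j$ rounds. By (6),
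$$\mathbb E\mathcal L\le(1+6\varepsilon)q\,\mathbb E\mathcal U+4\varepsilon qK_*\le(1+16\varepsilon)qK_* .$$

**High-probability costs.** Except with probability $8\alpha_0+\sum_j\zeta_j\le9\alpha_0$, we have $\widehat j\le j_*$ and all the events $\mathcal E_j$ hold. Since $\sum_{j\le j_*}K_j\le2K_*/\varepsilon$, Markov's inequality gives $\sum_{j\le j_*}\mathbf 1_{\mathcal R_j}K_j\le\varepsilon K_*$ except with probability $10\alpha_0/\varepsilon^2=\alpha/2$. On these events, (7) gives $\mathcal U\le(1+3\varepsilon)K_*$.

Among the first $(1+3\varepsilon)K_*$ rounds, count the labels taken in epochs where $\mathcal E_j$ holds. This count is stochastically dominated by a binomial variable with mean at most $(1+3\varepsilon)(1+6\varepsilon)qK_*$. By Chernoff's bound it exceeds $(1+16\varepsilon)qK_*$ with probability at most $e^{-\varepsilon^2qK_*/3}\le\alpha_0$, where we used $qT_jV\ge1$. The total failure probability is at most $\alpha/2+10\alpha_0\le\alpha$.

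By (5), $(1+16\varepsilon)K_*\le\rho_q\beta/q$. This proves the bounds on $\mathcal U$ and $\mathcal L$.

**Historical data.** We have $k\le C_\varepsilon\log(2/q)$. Since $1/q\le T_jB^2$ and $j\le2\varepsilon^{-1}\log(T_jB^2)$, we also have $\log(1/\zeta_j)\le C_\varepsilon(d+\log(2T_jB^2)+\log(1/\alpha))$. Therefore
$$n_j\le\bar n_j:=C_\varepsilon T_jB^2\big(d\log(2/q)\log(2dT_jB^2)+\log(1/\alpha)\big).$$
The ratios $\bar n_{j+1}/\bar n_j$ lie in $[1+\varepsilon,2]$. As in (6), $\mathcal T\le2\bar n_{j_*}/\varepsilon$ both in expectation and on the event $\{\widehat j\le j_*\}$. Together with (5), this finishes the proof. ∎

### B.2 High-probability Events

*Proof of Lemma 1.* We use Lemmas 2 and 3 below. Two consequences of the choice of $m$ and $M$ are
$$e^{-\varepsilon^2m/(20VT)}\le\frac{\alpha_0}{|\mathcal Z|^2},\qquad e^{-\varepsilon^2M/(20B^2T)}\le\frac{\alpha_0e^{-D_j}}{|\mathcal Z|^2}.\tag{8}$$

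**Part (c).** Condition on a historical sample in $\mathcal E_j$, and take $p^*$ from Theorem 4(e).

In the search, $\pi(z)\le\frac12$ for every $z$, and $h(z)\in[0,1]$ because $p'=p$ is allowed. The constraints in Theorem 4(c) define a convex symmetric set of vectors. So Lemma 2 applies to the penalties $f_t(z)$ and to the pair averages $\frac12(f_t(z)+f_t(z'))$.

The mean of the pair averages under the exponential weights is $\sum_z\pi(z)f_t(z)$. The scores cancel in this sum, because $S_t$ is odd. It therefore equals $\sum_z\pi(z)h(z)/T$, which is at least $1/(21T)$ by Lemma 3. For the best arm, Theorem 4(d) and (e) give
$$T\,\mathbb E[f_t(z_*)\mid\text{past}]\le\sum_{z\ne z_*}\pi(z)\Big(\frac{N_{p^*}(z_*-z)-\Delta_z}{N_p(z_*-z)}+2\varepsilon\Big)\le2\varepsilon .$$
By Lemma 2 and (8), except with probability $\alpha_0$ the search ends with
$$F(z_*)\le\frac{3\varepsilon m}{T},\qquad\frac{F(z_*)+F(z)}2\ge\Big(\frac1{21}-\varepsilon\Big)\frac mT\quad\text{for all }z\ne z_* .$$
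In that case $\widehat z=z_*$.

Suppose now that $\widehat z=z_*$. In each round of the rehearsal, Theorem 4(d), (e), (a) and Jensen's inequality give
$$T\,\mathbb E_{w\sim\omega}\mathbb E[S_t(w)\mid\text{past}]\ge\mathbb E_{w\sim\omega}\frac{N_{p^*}(w)}{N_p(w)}-2\varepsilon\ge(1+\varepsilon)^{-1/2}-2\varepsilon\ge1-3\varepsilon .$$
By Lemma 2(ii), the rehearsal passes except with probability $\alpha_0$. Adding $\mathbb P(\mathcal E_j^c)\le\alpha_0$ proves (c).

**Part (b).** Condition again on a sample in $\mathcal E_j$, now with arbitrary $T$ and $\widehat z$. By Lemma 2(i), except with probability $\alpha_0$, no total score in the rehearsal exceeds the sum of its conditional means by $\varepsilon m/T$. Condition on such a rehearsal, and suppose that it passes.

The test repeats each recorded round exactly $M/m$ times. Each sum in (T1) thus has mean at least $(1-5\varepsilon)M/T$. By Lemma 2(i), (T1) fails for some $z$ with probability at most $\alpha_0$.

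The terms in (T2) are independent, lie in $[0,B^2/\varepsilon^2]$, and have total mean at most $(1+\varepsilon)M/T$. By Chernoff's bound, (T2) fails for some $z$ with probability at most $|\mathcal Z|e^{-\varepsilon^4M/(3B^2T)}\le\alpha_0$.

For (T3), put $v_z=\sum_t(a_{t,z}x_t-\Sigma_{P_t}u_{t,z})$. For each fixed $\theta\in\Theta$, the noiseless form of Lemma 2(i) and (8) give
$$\mathbb P\big(\langle v_z,\theta\rangle\ge\varepsilon M/T\big)\le\alpha_0e^{-D_j}/|\mathcal Z|^2.\tag{9}$$
By Theorem 4(d),
$$\sum_ta_{t,z}\langle x_t,\theta\rangle\le\langle v_z,\theta\rangle+2\varepsilon M/T\quad\text{if }\theta\in\Theta\text{ and }\langle\widehat z-z,\theta\rangle\le0.\tag{10}$$
The ball $\Theta$ has a $B/2$-net in $\|\cdot\|_{\mathcal X}$ with at most $5^d$ points. The maximum of a linear function on $\Theta$ is at most twice its maximum on this net. When (T3) is imposed, $5^de^{-D_j}\le1$. So (9) and (10) show that it fails with probability at most $\alpha_0$. Adding the five failure probabilities, including that of $\mathcal E_j$, proves (b).

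**Part (a).** Suppose that $\widehat z\ne z_*$ is accepted, and write $a_t=a_{t,z_*}$. Consider the inequality
$$\sum_ta_t\langle x_t,\theta_*\rangle\le4\varepsilon M/T.\tag{11}$$
If $d\le\log(1/\delta)$, it follows from (T3), whether or not $\mathcal E_j$ holds. Otherwise $e^{-D_j}\le\delta_j$. Then (9) and (10), which need only $\mathcal E_j$, show that (11) fails with probability at most $\zeta_j+\delta_j\le2\delta_j$.

If (11) and (T1) both hold, then $\sum_ta_t\xi_t\ge(1-10\varepsilon)M/T$. The rules of the test are fixed before it starts. Given the earlier data and all the pairs $(x_t,Q_t)$ of the test, the noises are therefore independent and sub-Gaussian. On (T2), the conditional probability of this event is at most
$$\exp\Big(-\frac{(1-10\varepsilon)^2M}{2(1+3\varepsilon)\sigma^2T}\Big)\le\delta_j,$$
because $(2+50\varepsilon)(1-10\varepsilon)^2\ge2(1+3\varepsilon)$ for $\varepsilon\le10^{-3}$. ∎

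### B.3 Technical Lemmas

**Lemma 2.** *Let $TB^2\ge1$, let $m$ be any positive integer, and let $I$ be a finite set. For $t\le m$ and $i\in I$, let the rule $P_t$, the number $c_{i,t}\in[-1,1]$ and the vector $u_{i,t}$ be determined by the past, with $\|u_{i,t}\|_{\mathcal X}\le B/\varepsilon$ and $Tu_{i,t}^\top\Sigma_{P_t}u_{i,t}\le1+\varepsilon$. Let*
$$X_{i,t}=c_{i,t}/T+Q_t\langle x_t,u_{i,t}\rangle y_t$$
*have conditional mean $\mu_{i,t}$, and put $\kappa=e^{-\varepsilon^2m/(20VT)}$.*

*(i) For each $i$ and either sign, $\mathbb P\big(\pm\sum_t(X_{i,t}-\mu_{i,t})\ge\varepsilon m/T\big)\le\kappa$. The same holds with $y_t$ replaced by $\langle x_t,\theta\rangle$ for a fixed $\theta\in\Theta$, and $V$ replaced by $B^2$.*

*(ii) Let $\pi_t(i)\propto\exp(-\eta\sum_{s<t}X_{i,s})$. If $\sum_i\pi_t(i)\mu_{i,t}\ge g/T$ always holds, then $\mathbb P\big(\min_i\sum_tX_{i,t}\le(g-\varepsilon)m/T\big)\le|I|\kappa$.*

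*Proof.* Condition on the past and drop the indices. Let $a=Q\langle x,u\rangle$ and $s=\pm\eta$. Integrating out the noise gives $\mathbb Ee^{sX}\le\mathbb Ee^W$, where
$$W=sc/T+sa\langle x,\theta_*\rangle+\eta^2\sigma^2a^2/2 .$$
Since $|a|\le B/\varepsilon$, we have $\eta\sigma^2|a|/2\le B/20$. Thus $|W|\le\eta/T+1.05\,\eta B|a|\le1$, and so $e^W\le1+W+W^2$. Using $\mathbb Ea^2\le(1+\varepsilon)/T$ and $1/T\le B^2$, we obtain
$$\mathbb Ee^{sX}\le1+s\mu+5\eta^2V/T=1+s\mu+\eta\varepsilon/(2T).$$

It follows that $\mathbb E\exp\big(s\sum_t(X_{i,t}-\mu_{i,t})\big)\le e^{\eta\varepsilon m/(2T)}$. Markov's inequality gives (i), since $e^{-\eta\varepsilon m/(2T)}=\kappa$. The noiseless form is the same argument with $\sigma=0$ and $\theta$ in place of $\theta_*$.

For (ii), let $\Phi_t=\sum_i\exp(-\eta\sum_{s\le t}X_{i,s})$. Averaging the last display with the weights $\pi_t$ gives $\mathbb E[\Phi_t\mid\text{past}]\le\Phi_{t-1}e^{-\eta(g-\varepsilon/2)/T}$. We have $\Phi_0=|I|$, and $\Phi_m\ge e^{-\eta(g-\varepsilon)m/T}$ on the event in question. Markov's inequality completes the proof. ∎

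**Lemma 3.** *In every round of the search, $\bar h:=\sum_z\pi(z)h(z)\ge1/21$.*

*Proof.* Let $p_z$ attain the minimum in $h(z)$. Draw $z,z',z''$ independently from $\pi$, and put $b=\mathbb P(z'\ne z'')\ge\frac12$. Let $E$ be the event that $z'\ne z''$ and that $z'z''$ is a longest side of the triangle $zz'z''$ in the norm $N_p$. By symmetry, $\mathbb P(E)\ge b/3$.

For $z'\ne z''$, let $Y=N_{p_z}(z'-z'')/N_p(z'-z'')$. On $E$, the triangle inequality gives
$$Y\le\frac{N_{p_z}(z-z')}{N_p(z-z')}+\frac{N_{p_z}(z-z'')}{N_p(z-z'')},$$
where $0/0$ is read as $0$. Hence $\mathbb E[Y\mathbf 1_E]\le2\bar h$.

Applying Theorem 4(a) with $p'=p_z$, conditionally on $z$, gives $\mathbb E[Y^{-2}\mathbf 1_E]\le(1+\varepsilon)b$. By Hölder's inequality,
$$(b/3)^3\le\mathbb P(E)^3\le\big(\mathbb E[Y\mathbf 1_E]\big)^2\,\mathbb E[Y^{-2}\mathbf 1_E]\le4\bar h^2(1+\varepsilon)b .$$
Therefore $\bar h\ge b/\big(2\sqrt{27(1+\varepsilon)}\big)\ge1/21$. ∎

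## C Analysis of the Optimization Problem

### C.1 Proof of Theorem 4

**Part (a).** The first term of (4) is $\Psi(\widehat\Sigma_p)$, where
$$\Psi(\Sigma)=\mathbb E_{w\sim\omega}\log\min_{\langle w,u\rangle=1}\Big(Tu^\top\Sigma u+\frac{\varepsilon^2}{B^2}\|u\|_{\mathcal X}^2\Big).$$
Because $\|\cdot\|_{\mathcal X}$ is a norm, $\Psi$ is finite and concave on a neighborhood of the positive semidefinite cone. It is also nondecreasing in the semidefinite order, so its supergradients are positive semidefinite.

The point $p=0$ satisfies the budget constraint strictly. By the Karush–Kuhn–Tucker conditions, a solution $p$ therefore has a multiplier $c\ge0$ and a supergradient $A\succeq0$ such that each $p_i$ maximizes
$$s\mapsto(\widetilde x_i^\top A\widetilde x_i+\varepsilon)s-c\,\phi(s)\quad\text{on }[0,1].$$
If $c=0$, then $p_i=1$. If $c>0$, then $\phi'(p_i)=(\widetilde x_i^\top A\widetilde x_i+\varepsilon)/c$, since the quantile function $\phi'$ increases continuously from $0$ to $\infty$. In both cases $p_i=P_{A,c}(\widetilde x_i)$.

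Now let $p'\in\mathcal P$ and $p_s=(1-s)p+sp'$. Concavity gives $N_{p_s}(w)^{-2}\ge(1-s)N_p(w)^{-2}+sN_{p'}(w)^{-2}$. Compare the objective at $p_s$ and at $p$, divide by $s$, and let $s\downarrow0$. This yields
$$\mathbb E_{w\sim\omega}\frac{N_p(w)^2}{N_{p'}(w)^2}-1+\frac\varepsilon n\sum_i(p_i'-p_i)\le0,$$
which proves (a).

**The event $\mathcal E$.** Fix $\lambda$ with $\|\lambda/\nu\|_\infty\le1/q$ and $\rho(\lambda)\le(1+\varepsilon)\rho_q$, and put $P^*=q\,d\lambda/d\nu$. Let $\mathcal E$ be the event of Lemma 4 below, and write $\widehat{\mathbb E}$ for the mean over the historical sample.

Let $P$ be a soft ellipsoid rule or $P^*$, and let $p$ be its vector of values on the sample. Lemma 4 with $g=1$, together with $\gamma\le\varepsilon^4q/4$, gives
$$|\mathbb E_\nu P-\widehat{\mathbb E}P|\le\varepsilon^2(q+\widehat{\mathbb E}P).\tag{12}$$
If $\|u\|_p\le1$, then $\|u\|_{\mathcal X}\le B/\varepsilon$ and $Tu^\top\widehat\Sigma_pu\le1$. For $u'\ne0$, the function $g(x)=\varepsilon\langle x,u\rangle\langle x,u'\rangle/(B\|u'\|_{\mathcal X})$ then has $\widehat{\mathbb E}[Pg^2]\le\varepsilon^2/(TB^2)$. Lemma 4 bounds its deviation by $\varepsilon^3/(TB^2)$. Equivalently,
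$$T\,|u^\top(\Sigma_P-\widehat\Sigma_p)u'|\le\varepsilon^2\|u'\|_{\mathcal X}/B.\tag{13}$$

We also need two bounds on $\phi$. By convexity, $\phi(s)\le s\phi(1)$, and $\phi(1)=\mathbb E[1/\chi]=k/(k-2)\le1+\varepsilon$. The chi-squared tail bound gives $\mathbb P(\chi>1+\varepsilon)\le e^{-k\varepsilon^2/8}\le\varepsilon q$, so $\phi'(s)\ge1/(1+\varepsilon)$ for $s\ge\varepsilon q$. Therefore
$$\frac{s-\varepsilon q}{1+\varepsilon}\le\phi(s)\le(1+\varepsilon)s.\tag{14}$$

**Part (b).** By (14), $\widehat{\mathbb E}P\le((1+\varepsilon)^3+\varepsilon)q\le(1+5\varepsilon)q$. Now apply (12).

**Part (c).** Apply (13) with $u'=u$.

**Part (d).** For $\theta\in\Theta$ and $s>0$, duality of the norms gives $1+s\langle w,\theta\rangle/N_p(w)\le\|u+s\theta\|_p$. Since $\|u\|_p=1$,
$$\|u+s\theta\|_p^2\le1+2s\Big(Tu^\top\widehat\Sigma_p\theta+\frac{\varepsilon^2}{B^2}\|u\|_{\mathcal X}\|\theta\|_{\mathcal X}\Big)+O(s^2).$$
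Letting $s\downarrow0$ shows that $\langle w,\theta\rangle/N_p(w)\le Tu^\top\widehat\Sigma_p\theta+\varepsilon$. Apply this to both $\theta$ and $-\theta$, and then use (13) with $u'=\theta$.

**Part (e).** Let $p_i^*=P^*(\widetilde x_i)$. By (12), $\widehat{\mathbb E}P^*\le(1+\varepsilon)q$, so $p^*\in\mathcal P$ by (14). If $\|u\|_{p^*}\le1$, then (13) gives $Tu^\top\Sigma_{P^*}u\le1+\varepsilon$. Hence
$$\langle z_*-z,u\rangle^2\le\Delta_z^2\,\rho(\lambda)\,\frac{u^\top\Sigma_{P^*}u}{q}\le\Delta_z^2\,\frac{(1+\varepsilon)^2\rho_q}{qT}\le\Delta_z^2 .$$
This proves (e). ∎

### C.2 Relevant Lemmas

**Lemma 4.** *Fix a rule $P^*$, let $n$ be as in Theorem 4, and put $\gamma=\varepsilon^4/(4TB^2)$. With probability at least $1-\zeta$,*
$$\big|(\mathbb E_\nu-\widehat{\mathbb E})[Pg]\big|\le\sqrt{\gamma\,\widehat{\mathbb E}[Pg^2]}+\gamma$$
*holds simultaneously for $P=P^*$ and all $P=P_{A,c}$, and for $g=\pm1$ and all $g(x)=\langle x,u\rangle\langle x,u'\rangle$ with $\|u\|_{\mathcal X},\|u'\|_{\mathcal X}\le1$.*

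*Proof.* We use [20, Theorem 6], which reads as follows. Let $\mathcal F$ be a class of $[0,1]$-valued functions whose restriction to any $2n$ points has a sup-norm $1/n$-cover of size at most $\mathcal N$. Let $n\ge16$, and put $\ell=\log(10\mathcal N/\zeta)$. With probability at least $1-\zeta$, every $f\in\mathcal F$ satisfies
$$(\mathbb E_\nu-\widehat{\mathbb E})f\le\sqrt{18V_n(f)\,\ell/n}+15\ell/(n-1),$$
where $V_n(f)$ is the unbiased sample variance.

Write $\bar x=(x,1)\in\mathbb R^{d+1}$. We first treat $P^*$ and the hard rules
$$P(x)=\mathbf 1\{\|\Gamma\bar x\|_2^2>c\},\qquad\Gamma\in\mathbb R^{k\times(d+1)},\ c\ge0 .$$
For each $x$, the quantity $\|\Gamma\bar x\|_2^2-c$ is a quadratic polynomial in at most $3kd$ parameters. By Warren's theorem [21], $N$ quadratic polynomials in $b$ variables have at most $(CN)^b$ sign patterns. So the hard rules have at most $(Cn)^{3kd}$ restrictions to any $2n$ points.

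The unit ball of $\|\cdot\|_{\mathcal X}$ has a $1/n$-net with at most $(3n)^d$ points. The class of functions $f=(1+Pg)/2$ therefore has $\log\mathcal N\le Ckd\log n$. It is closed under $g\mapsto-g$, and $V_n(f)\le\widehat{\mathbb E}[Pg^2]$. If $C_0$ is large enough, the cited bound proves the lemma for $P^*$ and for the hard rules.

Now fix $A\succeq0$. Let the rows of $\Gamma$ be independent $\mathcal N(0,\mathrm{diag}(A,\varepsilon)/k)$ vectors. For each $x$, the variable $\|\Gamma\bar x\|_2^2$ has the law of $\chi\cdot(x^\top Ax+\varepsilon)$. Thus
$$P_{A,c}(x)=\mathbb E_\Gamma\mathbf 1\{\|\Gamma\bar x\|_2^2>c\}.$$
Average the inequality for the hard rules over $\Gamma$, and use the concavity of the square root. ∎

## D Selective Sampling Algorithm without Historical Data

*Proof of Theorem 3.* We use the following consequence of [22, Theorem 2.1]. Suppose that the queried points are chosen without looking at the labels, and that their Gram matrix $G$ is invertible. Then, for every $s>0$, the least squares estimate satisfies
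$$\mathbb P\big(\|\widehat\theta-\theta_*\|_G>\sigma(\sqrt d+\sqrt{2s})\big)\le e^{-s}.\tag{15}$$

**The algorithm.** Let $\ell=\log(3/\delta)$. We run two procedures on disjoint parts of the stream and stop when either one stops.

The first procedure uses the times $t=i^2$ and labels every point. After its $i$th label, if $G$ is invertible, it forms the confidence ellipsoid of (15) with $s=\log(6i^2/\delta)$. It stops if all points of that ellipsoid have the same unique best arm, and it outputs that arm.

The second procedure uses all other times. It labels every point until $\max_{x\in\mathcal X}x^\top G^{-1}x\le\ell^{-1/2}$, and then sets
$$B=\|\widehat\theta\|_{\mathcal X}+\sigma\ell^{-1/4}\big(\sqrt d+\sqrt{2\ell}\big)+\ell^{1/4}.$$
It then runs Algorithm 1 with this $B$, confidence parameter $\delta/3$, $\alpha=\frac12$ and $\varepsilon=\min\{10^{-3},1/\log(e\ell)\}$. Its historical points are stream points that it leaves unlabeled.

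**Correctness.** The first procedure errs with probability at most $\sum_i\delta/(6i^2)\le\delta/3$. By the strong law of large numbers, it stops almost surely whenever the best arm is unique.

In the second procedure, $\|\widehat\theta-\theta_*\|_{\mathcal X}\le\ell^{-1/4}\|\widehat\theta-\theta_*\|_G$. By (15), $\|\theta_*\|_{\mathcal X}\le B$ except with probability $\delta/3$. When this bound holds, Algorithm 1 errs with probability at most $\delta/3$. The combined algorithm is therefore $\delta$-PAC on $\mathbb R^d$.

**Costs.** Fix an instance and let $\delta\to0$. Implicit constants may depend on the instance and on $q$.

Since $\mathbb E_\nu[XX^\top]\succ0$, there are $b\in\mathbb N$ and $c>0$ such that a block of $b$ points has Gram matrix at least $cI_d$ with probability at least $\frac12$. The initial phase of the second procedure thus has expected length $O(\sqrt\ell)$.

For small $\delta$ we have $B\ge\ell^{1/4}\ge\|\theta_*\|_{\mathcal X}$ on every run. So Theorem 2 applies conditionally on the initial phase. The bound on $\mathcal T$, and every term of $\beta$ except the first, is $O(C_\varepsilon B^3)$. By (15), $\mathbb EB^3=O(\ell^{3/4})$, and $C_\varepsilon$ is polylogarithmic in $\ell$. These terms therefore contribute $o(\ell)$.

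Hence the second procedure uses at most $(2\sigma^2\rho_q/q+o(1))\ell$ rounds and $(2\sigma^2\rho_q+o(1))\ell$ labels in expectation. If it uses $N$ rounds, the first procedure uses $O(\sqrt N)$. By Jensen's inequality, this adds $O(\sqrt\ell)$ to each expectation. ∎
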